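# On group leakage and the sample complexity of differential privacy at constant ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy bounds the min-entropy leakage of a mechanism, but a mechanism with small leakage need not be differentially private. Differential privacy itself comes in several variants (pure, approximate, concentrated, Rényi), each of which yields a *privacy curve* assigning an $\epsilon$ to every $\delta$. We compare these requirements by the number $n$ of records needed to solve a statistical task, assuming i.i.d. records and finite sets of values and answers.

Call a curve *normal* if it has $\epsilon=1$ down to $\delta$ of order $n^{-3}$; it may be arbitrary for smaller $\delta$. We prove that every normal curve is equivalent to an explicit bound on the min-entropy leakage about groups of each size. The equivalence costs a constant factor in the number of records and an arbitrarily small constant in success probability. From it we derive a formula for the cost of converting a normal guarantee into any other curve, with a matching lower bound under a mild condition on the target. For instance, if $\delta$ is in the normal range, $(1,\delta)$-privacy with $n$ records yields $(1,\delta^a)$-privacy with $O(an)$ records, whereas the known general conversion is quadratic in $n$. The restriction on $\epsilon$ is necessary: for small $\epsilon$, replacing $\delta$ by $\delta^4$ can cost a factor $\Omega(1/\epsilon)$. Our conversions are not claimed to be computationally efficient.

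**Keywords:** Differential privacy, information flow, min-entropy leakage, sample complexity, privacy amplification.

## 1 Introduction

A statistical database is usually a sample from a population, and the analyst's real interest is in the population. The price of a privacy requirement can then be measured in records: how many are needed to obtain a good answer while respecting the requirement?

**Leakage and differential privacy.** Quantitative information flow regards a mechanism as a channel, and measures how much its output increases an adversary's chance of guessing a secret [21]. Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi [1] determined the largest min-entropy leakage of an $\epsilon$-differentially-private mechanism. For $j$ individuals with $v$ possible values each, it is

$$j\ln\frac{v\,e^\epsilon}{v-1+e^\epsilon}\ \le\ \epsilon j \tag{1}$$

nats. They also showed that the converse fails, since leakage averages over outputs while differential privacy constrains all of them.

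That failure concerns a fixed mechanism. It leaves open whether a mechanism obeying a bound like (1) can be replaced by a private one that does the same job with about the same amount of data.

**Variants of differential privacy.** The same issue arises within differential privacy. Its variants differ in how quickly large privacy losses become unlikely. Subsampling improves $\epsilon$, but does little for these tails [2, 8]. The general conversions that do improve the tails roughly square the number of records [5, 9].

**Contributions.** We address the following questions.

1. Is there a bound on leakage that costs the same as differential privacy, for every statistical task?
2. How many more records can one notion of privacy require than another?

We work with i.i.d. records and finite sets of values and answers. We allow a small constant loss in success probability and place no limit on computation. Our results are the following.

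- To every privacy curve we associate a *profile* $\varphi$. For normal curves, privacy is equivalent, up to a constant factor in the number of records, to leaking at most $\varphi(j)$ nats about each group of $j$ individuals (Theorem 12). For pure privacy the profile is the right side of (1). For approximate privacy it is the same bound, imposed only on groups of size up to about $\ln(1/\delta)$.
- A normal guarantee can be converted into any other curve. The cost is the factor by which group sizes must be stretched for the new profile to dominate the old one (Theorem 14).
- This cost is optimal up to constants, provided the target holds its initial $\epsilon\le1$ down to $\delta=(\epsilon/4)^2$ (Theorem 15).
- Starting from a normal guarantee, we obtain an amplification of $\delta$ that is linear in $n$. We also obtain an amplification theorem for concentrated privacy, which subsampling does not provide (Corollary 16).
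- The conversion theorem fails for guarantees with small $\epsilon$ (Proposition 17).

Section 2 recalls the basic notions and Section 3 presents the model. Section 4 gives the transformations between leakage and privacy, which Sections 5 and 6 apply. Section 7 discusses related work and Section 8 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Channels and min-entropy leakage

Logarithms are natural, and $[n]=\{1,\dots,n\}$. A *channel* is a nonnegative matrix $M(x,z)$ whose rows sum to 1. Its *min-capacity*, the largest min-entropy leakage over all priors, equals $\ln\sum_z\max_xM(x,z)$ [7]. This quantity is also known as maximal leakage [18].

### 2.2 Differential privacy

Let $\mathcal V$ be a finite set of values. A *mechanism on $n$ records* is a channel from $\mathcal V^n$ to a finite set of answers. We write $d$ for the Hamming distance, and call databases at distance 1 *adjacent*.

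**Definition 1** ([13])**.** A mechanism $M$ is *$(\epsilon,\delta)$-private* if $M(x,S)\le e^\epsilon M(x',S)+\delta$ for all adjacent $x,x'$ and all sets $S$ of answers.

A mechanism is *$\rho$-zCDP* if the Rényi divergence of order $\alpha$ between adjacent rows is at most $\rho\alpha$ for all $\alpha>1$. It is then $(\rho+2\sqrt{\rho k},e^{-k})$-private for all $k>0$ [10]. A bound $\gamma$ on the divergence of a single order $\alpha$ gives $(\gamma+k/(\alpha-1),e^{-k})$-privacy [20].

## 3 A model of privacy and leakage for statistical tasks

A *statistical task* consists of a family of distributions on $\mathcal V$ and, for each $P$ in the family, a set of valid answers. A mechanism on $n$ records *solves the task with failure $\beta$* if, for every such $P$, its answer on $x\sim P^n$ is valid with probability at least $1-\beta$.

A mechanism $K$ on $N$ records *$\gamma$-simulates $M$ under $P$* if the answers of $K$ on $P^N$ and of $M$ on $P^n$ are within total variation distance $\gamma$. Our constructions may add a fresh answer $\bot$, which stands for a refusal.

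Throughout, $\eta\in(0,1/100]$ is an accuracy parameter. We write $C_\eta$ for constants that depend only on $\eta$.

**Definition 2.** A *privacy curve* is a nondecreasing function $E:[0,\infty)\to(0,\infty]$ that is constant and finite on $[0,1]$. A mechanism is *$E$-private* if it is $(E(k),e^{-k})$-private for every $k\ge1$ with $E(k)<\infty$. The curve is *normal at $n$* if $E(k)=1$ for all $k\le3\ln(n/\eta)$.

For a group $J\subseteq[n]$, let $M^J(x,z)$ be the maximum of $M(y,z)$ over the databases $y$ that agree with $x$ outside $J$.

**Definition 3.** The *leakage of $M$ about $J$ under $P$* is

$$L_P(M,J)=\ln\ \mathbb E_{x\sim P^n}\sum_zM^J(x,z).$$

This is the min-capacity of the channel from the records of the group to an adversary who sees the answer and all other records. It is an average measure, over both the answers and those records.

**Definition 4.** The *profile* of a curve $E$ is given by

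$$\varphi_E(0)=0,\qquad\varphi_E(j+1)=\varphi_E(j)+E(\varphi_E(j)),$$

where $E(\infty)=\infty$. The *exchange rate* $\tau_n(E,E')$ is the least positive integer $\tau$ such that

$$\varphi_{E'}(\tau j)\ge\varphi_E(j)\quad\text{for all integers }1\le j\le n.$$

It is $\infty$ if there is no such integer.

**Example 5.** For $\ell\ge3\ln(n/\eta)$, the following curves are normal at $n$. The last column follows by induction on $j$.

| Guarantee | Implied curve $E(k)$ | Profile $\varphi_E(j)$ |
|---|---|---|
| $(1,0)$-privacy | $1$ | $j$ |
| $(1,e^{-\ell})$-privacy | $1$ for $k\le\ell$, then $\infty$ | $j$ for $j\le\ell+1$, then $\infty$ |
| $1/(9\ell)$-zCDP | $\max\{1,\sqrt{k/\ell}\}$ | at most $j+j^2/\ell$ |
| Divergence $\le1/2$ at order $2\ell+1$ | $\max\{1,k/\ell\}$ | at most $je^{j/\ell}$ |

We use three properties of profiles.

**Proposition 6.** *Let $E$ be a curve.*

*(i) $\varphi_E(j)\ge jE(1)$ and $\varphi_E(mj)\ge m\varphi_E(j)$ for all positive integers $m,j$.*

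*(ii) If $E'(k)=E(k/a)/b$ with $a,b\ge1$, then $\varphi_{E'}(\lceil ab\rceil j)\ge a\varphi_E(j)$ for all $j$.*

*(iii) Suppose $E$ is constant on $[0,3\kappa/2]$, where $\kappa>0$. Let $m$ be a positive integer, $k_0=\kappa$ and $k_{j+1}=k_j+mE(k_j)$. Then $k_j-\kappa\le\varphi_E(3mj)$ for all $j$.*

## 4 Relating group leakage and differential privacy

### 4.1 Assumptions and notation

A *partial mechanism* is a nonnegative matrix $F$ whose rows sum to at most 1. For an integer $R\ge0$, let

$$b_R^F(x)=\sum_z\ \max_{y:\,d(x,y)\le R}F(y,z).$$

This measures the leakage to an adversary who knows the database up to $R$ changes in *unknown* positions. It can be far larger than the leakage about any fixed group of size $R$.

Let $E$ be a curve, and let $\tau$ be a positive integer with $\tau E(1)\ge1$. We say that $M$ is *$(E,\tau)$-bounded under $P$* if

$$L_P(M,\{i\})\le3\ \text{ for all } i,\qquad L_P(M,J)\le\varphi_E(\tau|J|)\ \text{ for all }J.$$

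### 4.2 From leakage to privacy

We transform the matrix of $M$ in two steps.

The first step runs $M$ on a random subsample of a larger database. It discards every answer that points too strongly to some record as a member of the subsample, and the leakage bound for single individuals makes such answers rare. Given any remaining answer, the subsample is unlikely to contain more than a small fraction of any set of $R$ records. Changing $R$ records therefore has about the effect of changing a much smaller group in the input of $M$.

**Lemma 7** (Step 1)**.** *Let $M$ be a mechanism on $n$ records, $E$ a curve, and $\tau$ a positive integer with $\tau E(1)\ge1$. There is a partial mechanism $F$ on $N\le C_\eta\tau n$ records such that:*

*(i) $b_R^F(x)\le e^{\eta\varphi_E(R)}$ for all $x$ and $R$;*

*(ii) $F\le U$ entrywise, where $U$ runs $M$ on $n$ records sampled without replacement;*

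*(iii) $\mathbb E_{x\sim P^N}\sum_zF(x,z)\ge1-2\eta$ whenever $M$ is $(E,\tau)$-bounded under $P$.*

The second step spreads each entry of $F$ over its column, with a weight that decreases with distance. Property (i) ensures that this adds little mass.

**Lemma 8** (Step 2)**.** *Let $E$ be a curve, and let $\psi$ be the profile of the curve $k\mapsto\eta E(k/2)$. Let $F$ be a partial mechanism with $b_R^F(x)\le e^{\eta\psi(R)}$ for all $x$ and $R$. Then some $E$-private mechanism $K$ on the same databases satisfies $K(x,z)\ge(1-2\eta)F(x,z)$ for all $x,z$.*

**Theorem 9.** *Let $M$ be a mechanism on $n$ records, $E$ any curve, and $\tau$ a positive integer with $\tau E(1)\ge1$. There is an $E$-private mechanism on at most $C_\eta\tau n$ records that $4\eta$-simulates $M$ under every $P$ for which $M$ is $(E,\tau)$-bounded.*

The new mechanism is private on all databases. The leakage assumption is needed only for its accuracy.

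### 4.3 From privacy to leakage

For pure privacy this direction is (1). For other curves the mechanism must be modified, since an event of probability $\delta$ can make its leakage arbitrarily large.

Removing the offending answers separately for each group of size $j$ would require a union bound over about $n^j$ groups. We avoid this by first keeping each record with probability $1/2$. One set of exceptional answers then serves all groups.

**Lemma 10.** *Let $E$ be normal at $n$, and let $M$ be an $E$-private mechanism on $n$ records. There is a mechanism on at most $n/\eta$ records that, under every $P$, is $(E,18)$-bounded and $3\eta$-simulates $M$.*

Step 1 now removes the factor 18.

**Theorem 11.** *Under the assumptions of Lemma 10, there is a mechanism $M''$ on at most $C_\eta n$ records that $5\eta$-simulates $M$ under every $P$, and satisfies $L_P(M'',J)\le\varphi_E(|J|)$ for all $P$ and $J$.*

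## 5 Application to sample complexity

Theorem 11, together with Theorem 9 for $\tau=1$, immediately gives the answer to our first question.

**Theorem 12.** *Fix a statistical task and a curve $E$ that is normal at $n$.*

*(i) Suppose an $E$-private mechanism on $n$ records solves the task with failure $\beta$. Then some mechanism on at most $C_\eta n$ records solves it with failure $\beta+5\eta$, and leaks at most $\varphi_E(|J|)$ about every group $J$ under every distribution.*

*(ii) Suppose a mechanism on $n$ records solves the task with failure $\beta$, and leaks at most $\varphi_E(|J|)$ about every group $J$ under the distributions of the task. Then some $E$-private mechanism on at most $C_\eta n$ records solves it with failure $\beta+4\eta$.*

The constants do not depend on the task, the curve, or the sizes of the domains.

The theorem gives $\delta$ a meaning in terms of information flow. For $\delta\le(\eta/n)^3$, the number $\ln(1/\delta)$ is in effect the size of the largest group that keeps the protection of one nat per member.

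Min-entropy cannot be replaced by Shannon entropy in this statement.

**Example 13.** Let $n\ge5$, $s=\lfloor e^n/100\rfloor$ and $|\mathcal V|=100s$. The population is uniform on an unknown set $S$ of $s$ values, and the task is to output an element of $S$.

Publishing a random one of the $n$ records solves the task. Even if its position is also revealed, the Shannon leakage about $J$, given the other records, is at most $(|J|/n)\ln|\mathcal V|\le|J|$.

Now consider a $(1,0)$-private mechanism on $N$ records, and choose $S$ uniformly at random. The answer equals the $i$th record with probability at most $e/s$, as one sees by replacing that record with a fixed value. An answer outside the database is valid with probability at most $1/100$. The success probability is thus at most $1/100+eN/s$, so $N$ must be exponential in $n$.

## 6 Application to the comparison of privacy notions

### 6.1 The exchange rate and its optimality

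Passing from privacy to leakage and back answers our second question.

**Theorem 14.** *Let $E$ be normal at $n$, let $E'$ be any curve, and suppose $\tau=\tau_{18n/\eta}(E,E')$ is finite. For every $E$-private mechanism $M$ on $n$ records, there is an $E'$-private mechanism on at most $C_\eta\tau n$ records that $7\eta$-simulates $M$ under every $P$.*

The next theorem shows that this is optimal, up to constant factors in the number of records and in the subscript of $\tau$. The hard task is to identify a value shared by a small part of the population.

**Theorem 15.** *There is a constant $c>0$ with the following property. Let $E$ be a curve with $E(1)=1$. Let $E'$ be a curve that equals some $\epsilon\le1$ on $[0,2\ln(4/\epsilon)]$. For every $n$ and every positive integer $\tau<\tau_{cn}(E,E')$, there is a task such that:*

*(i) an $E$-private mechanism on at most $n$ records solves it with failure $1/10$;*

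*(ii) every $E'$-private mechanism that solves it with failure $1/5$ uses at least $c\tau n$ records.*

### 6.2 Examples

**Corollary 16.** *Let $\ell\ge3\ln(n/\eta)$. A mechanism on $n$ records with the guarantee on the left can be $7\eta$-simulated, under every $P$, as follows.*

| | Given | Obtained | Records |
|---|---|---|---|
| (i) | $(1,\delta)$-privacy, $\delta=e^{-\ell}$ | $(\epsilon,\delta^a)$-privacy, $\epsilon\le1\le a$ | $C_\eta\,an/\epsilon$ |
| (ii) | $1/(9\ell)$-zCDP | $(1,e^{-k})$-privacy, $k\ge\ell$ | $C_\eta\,n\sqrt{k/\ell}$ |
| (iii) | $1/(9\ell)$-zCDP | $(1,0)$-privacy | $C_\eta(n+n^2/\ell)$ |
| (iv) | $1/(9\ell)$-zCDP | $\rho$-zCDP, $n^{-6}\le\rho\le1$ | $C_\eta\,n/\sqrt\rho$ |

By (i), at $\epsilon=1$ and in the normal range, raising $\delta$ to a constant power never costs more than a constant factor.

### 6.3 The limits of the exchange rate

Some restriction on $\delta$ is needed in Theorem 14, since $\delta=1/n$ permits publishing a random record. The restriction on $\epsilon$ is needed as well.

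**Proposition 17.** *For all sufficiently small $\epsilon$ and all $0<\delta\le\epsilon^2$, there is a task such that:*

*(i) it can be solved $(\epsilon,\delta)$-privately, with failure $1/10$, using $O(\ln(1/\delta)/\epsilon)$ records;*

*(ii) solving it $(\epsilon,\delta^4)$-privately, with failure $1/5$, requires $\Omega(\ln(1/\delta)/\epsilon^2)$ records.*

By Proposition 6(ii), the exchange rate between these two curves is at most 4. So Theorem 14 does not extend, with a constant independent of $\epsilon$, to curves $E$ that start at a small $\epsilon$.

## 7 Related work

Barthe and Köpf [3] and Alvim et al. [1] bounded the min-entropy leakage of pure differentially-private mechanisms. The failure of the converse for a fixed mechanism is shown in [1] and also noted by Esposito, Gastpar and Issa [14]. Cuff and Yu [11] compare privacy with conditional Shannon information, again for a fixed mechanism.

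Beimel, Nissim and Stemmer [4] characterize the sample complexity of pure private PAC learning by the representation dimension. Feldman and Xiao [15] relate it to communication complexity. Those parameters are more explicit than ours, but they concern one kind of task and one curve.

The closest results for general statistical tasks are due to Bun et al. [9]. They show that approximate privacy, replicability, perfect generalization and bounded max-information are equivalent up to a near-quadratic overhead, and they deduce an amplification of $\delta$ with that overhead. Blanc, Pires and Pitassi [5] prove an equivalence, up to polynomial factors, for privacy measures that satisfy four axioms. Our equivalence concerns a different measure and loses only a constant factor.

Bun and Steinke [10] prove a quadratic relation between zCDP and pure privacy for linear queries. Corollary 16(iii) is an analogue for all tasks. The lack of amplification by subsampling for zCDP was one motivation for truncated CDP [8].

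Several of our ingredients are known. Ghazi et al. [16] build user-level private mechanisms by combining subsampling with stability under deletions. The matrix in Step 2 is a Lipschitz envelope in logarithmic scale, related to the exponential mechanism [19] and to the extension theorem of Borgs et al. [6]. The lower bound in Theorem 15 is a packing argument, as in [1, 17]. The mechanism of Proposition 17 uses the propose-test-release method of Dwork and Lei [12].

## 8 Conclusion

For statistical tasks and normal curves, bounds on group leakage and differential privacy cost the same number of records, up to a constant. The comparison of two privacy notions then reduces to the comparison of their profiles.

Two questions remain. One is to characterize the sample complexity at small $\epsilon$, where Proposition 17 shows that profiles do not govern conversions. The other is to determine when the transformations can be carried out efficiently.

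## A Proofs

### A.1 Profiles (Section 3)

**Proof of Proposition 6.** Write $\varphi=\varphi_E$.

(i) The increments of $\varphi$ are nondecreasing, and the first is $E(1)$.

(ii) We use induction on $j$, with $m=\lceil ab\rceil$. Suppose $\varphi_{E'}(mj)\ge a\varphi(j)$. Each of the next $m$ increments of $\varphi_{E'}$ is then at least $E(\varphi(j))/b$, so their sum is at least $aE(\varphi(j))$.

(iii) Let $\epsilon=E(1)$. If $mj\epsilon\le\kappa/2$, then $k_j-\kappa=mj\epsilon\le\varphi(mj)$.

Otherwise $u=\lceil\kappa/\epsilon\rceil$ is at most $2mj$, and $k_0\le\varphi(u)$ by (i). Whenever $k_i\le\varphi(w)$, we have

$$k_{i+1}\le\varphi(w)+mE(\varphi(w))\le\varphi(w+m).$$

Hence $k_j\le\varphi(u+mj)\le\varphi(3mj)$. ∎

### A.2 Relating leakage and privacy (Section 4)

**Proof of Lemma 7.** Write $\varphi=\varphi_E$ and $\lambda(j)=\varphi(\tau j)$. By Proposition 6(i), $\varphi(R)\ge R/\tau$ and $\lambda(j)\ge j$. Set

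$$w=\Big\lceil\frac{2+\ln(1/\eta)}{\eta}\Big\rceil,\qquad t=8w\tau,\qquad N=n+\Big\lceil\frac{e^3tn}{\eta}\Big\rceil.$$

Let $\sigma:[n]\to[N]$ be a uniformly random injection, and let $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. For $a\in[N]$ and $J\subseteq[n]$, define

$$\begin{aligned}
U(x,z)&=\mathbb E_\sigma\,M(x_\sigma,z),\\
U_a(x,z)&=\mathbb E_\sigma\big[\mathbf 1\{a\in\sigma([n])\}\,M(x_\sigma,z)\big],\\
Q_J(x,z)&=\mathbb E_\sigma\,M^J(x_\sigma,z).
\end{aligned}$$

If $x\sim P^N$, then $x_\sigma\sim P^n$. Hence

$$\mathbb E_{x\sim P^N}\sum_zQ_J(x,z)=e^{L_P(M,J)}. \tag{2}$$

*A basic inequality.* Suppose $y$ agrees with $x$ outside $T\subseteq[N]$. We claim that

$$\mathbb E_\sigma\big[\mathbf 1\{\sigma^{-1}(T)=J\}\,M(y_\sigma,z)\big]\le\Big(\frac{|T|}{N-n}\Big)^{|J|}Q_J(x,z). \tag{3}$$

On the indicated event, $M(y_\sigma,z)\le M^J(x_\sigma,z)$. This upper bound depends on $\sigma$ only through its restriction to $[n]\setminus J$. Given that restriction, the values $\sigma(i)$ for $i\in J$ are drawn successively, each from at least $N-n$ unused indices. They all lie in $T$ with probability at most $(|T|/(N-n))^{|J|}$, which proves (3).

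*The construction.* Call a pair $(x,z)$ *balanced* if $U_a(x,z)\le U(x,z)/t$ for all $a$. For integers $s\ge1$, put

$$W_s(x,z)=2\sum_{|J|\le4s}\Big(\frac{2st}{N-n}\Big)^{|J|}Q_J(x,z).$$

Call $x$ *regular* if $\sum_zW_s(x,z)\le e^{2\lambda(4s)}/\eta$ for all $s$. Let $F(x,z)=U(x,z)$ if $x$ is regular and $(x,z)$ is balanced, and let $F(x,z)=0$ otherwise. Condition (ii) is immediate.

*Condition (iii).* Inequality (3), with $y=x$ and $T=\{a\}$, gives

$$U_a(x,z)\le\frac1{N-n}\sum_iQ_{\{i\}}(x,z).$$

The right side does not depend on $a$. An unbalanced pair has $U(x,z)<t\max_aU_a(x,z)$. By (2), the expected $U$-mass of the unbalanced answers is therefore at most $tne^3/(N-n)\le\eta$.

Next, when $\lambda(4s)$ is finite, (2) gives

$$\mathbb E\sum_zW_s(x,z)\le2e^{\lambda(4s)}\sum_i\binom ni\Big(\frac{2st}{N-n}\Big)^i\le2e^{\lambda(4s)+s},$$

because $2tn\le N-n$. By Markov's inequality and $\lambda(4s)\ge4s$, the database is irregular with probability at most $2\eta\sum_{s\ge1}e^{-3s}\le\eta$. The two bounds give (iii).

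*Condition (i) for $R<t/2$.* Let $(y,z)$ be balanced, and let $y$ differ from $x$ on a set $T$ with $|T|\le R$. The injections whose image meets $T$ contribute at most

$$\sum_{a\in T}U_a(y,z)\le\frac Rt\,U(y,z)$$

to $U(y,z)$. Every other injection has $y_\sigma=x_\sigma$. Thus $(1-R/t)U(y,z)\le U(x,z)$. Maximizing over $y$ and summing over $z$,

$$b_R^F(x)\le\frac1{1-R/t}\le e^{2R/t}\le e^{\eta\varphi(R)}.$$

*Condition (i) for $R\ge t/2$.* Let $s=\lceil R/t\rceil$, so that $st/2\le R\le st$. If no regular database lies within distance $R$ of $x$, then $b_R^F(x)=0$. Otherwise fix such a database $x_0$.

Let $(y,z)$ be balanced with $d(x,y)\le R$. Then $y$ differs from $x_0$ on a set $T$ with $|T|\le2st$, and

$$\mathbb E_\sigma\big[\,|\sigma^{-1}(T)|\,M(y_\sigma,z)\big]=\sum_{a\in T}U_a(y,z)\le2s\,U(y,z).$$

So at least half of $U(y,z)$ comes from injections with $|\sigma^{-1}(T)|\le4s$. Summing (3) over $|J|\le4s$ gives $U(y,z)\le W_s(x_0,z)$. Since $x_0$ is regular,

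$$\ln b_R^F(x)\le2\lambda(4s)+\ln(1/\eta)\le\eta w\,\lambda(4s)\le\eta\,\varphi(4sw\tau)\le\eta\,\varphi(R).$$

The last two steps use Proposition 6(i) and $4sw\tau=st/2\le R$. ∎

**Proof of Lemma 8.** With the convention $e^{-\infty}=0$, define

$$G(x,z)=\max_yF(y,z)\,e^{-\psi(d(x,y))}.$$

Taking $y=x$ shows that $G\ge F$.

Fix $x$. For each $z$ with $G(x,z)>0$, fix a maximizer $y_z$ and put $h(z)=\psi(d(x,y_z))$. For $u\ge0$, let

$$B(u,z)=\max\{F(y,z):\psi(d(x,y))\le u\}.$$

The hypothesis, applied to the largest $R$ with $\psi(R)\le u$, gives $\sum_zB(u,z)\le e^{\eta u}$. Also,

$$G(x,z)=F(y_z,z)\int_{h(z)}^\infty e^{-u}\,du\le\int_{h(z)}^\infty B(u,z)\,e^{-u}\,du.$$

Hence, for every $h\ge0$,

$$\sum_{z:\,h(z)\ge h}G(x,z)\le\frac{e^{-(1-\eta)h}}{1-\eta}. \tag{4}$$

Let $K(x,z)=(1-\eta)^2G(x,z)$, and assign the remaining probability to $\bot$. By (4) with $h=0$, this is a channel and $K(x,\bot)\ge\eta$. Moreover $K\ge(1-2\eta)F$.

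It remains to prove privacy. Fix $k\ge1$ with $\epsilon=E(k)<\infty$, and let $x'$ be adjacent to $x$. By (4), the answers with $h(z)>2k$ have total probability at most $e^{-2(1-\eta)k}\le e^{-k}/2$ under $K(x,\cdot)$.

For an answer with $h(z)\le2k$, put $j=d(x,y_z)$. Then $d(x',y_z)\le j+1$, and

$$\psi(j+1)-\psi(j)=\eta E(h(z)/2)\le\eta\epsilon.$$

Therefore

$$K(x',z)\ge e^{-\eta\epsilon}K(x,z). \tag{5}$$

To treat $\bot$, apply the same tail bound and (5) with $x$ and $x'$ exchanged. This gives

$$K(x,\bot)-K(x',\bot)=\sum_{z\ne\bot}\big(K(x',z)-K(x,z)\big)\le\eta\epsilon+\frac{e^{-k}}2.$$

Since $K(x',\bot)\ge\eta$, we obtain $K(x,\bot)\le(1+\epsilon)K(x',\bot)+e^{-k}/2$. Adding the bounds for $\bot$ and for the other answers, $K(x,S)\le e^\epsilon K(x',S)+e^{-k}$ for every set $S$. ∎

**Proof of Theorem 9.** Let $\tilde E(k)=\eta E(k/2)$ and $\tilde\tau=\lceil2/\eta\rceil\tau$. Then $\tilde\tau\tilde E(1)\ge1$. By Proposition 6(ii), an $(E,\tau)$-bounded mechanism is also $(\tilde E,\tilde\tau)$-bounded.

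Apply Lemma 7 with $\tilde E$ and $\tilde\tau$ to obtain $F$, and then Lemma 8 to obtain $K$. The answer distributions of $K$ on $P^N$ and of $M$ on $P^n$ both dominate $(1-2\eta)\,\mathbb E_{x\sim P^N}F(x,\cdot)$. This measure has mass at least $(1-2\eta)^2\ge1-4\eta$. ∎

**Proof of Lemma 10.** We may assume that $M$ is symmetric in its records. Indeed, permuting them at random preserves both privacy and the answer distribution on i.i.d. data.

Let $N=4n+\lceil8\ln(1/\eta)\rceil$, which is at most $n/\eta$. For $x\in\mathcal V^N$ and $S\subseteq[N]$, let $M_S(x,\cdot)$ be the result of running $M$ on the first $n$ records with indices in $S$. If $|S|<n$, we pad the input with a fixed value. Adding an index to $S$ changes the input multiset by at most one replacement.

Omitting the arguments $(x,z)$, define

$$A_T=2^{-N}\sum_{S\cap T=\emptyset}M_S,\qquad D_k=2^{-N}\sum_{a\in[N]}\ \sum_{S\not\ni a}\big(M_{S\cup\{a\}}-e^{E(k)}M_S\big)_+,$$

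where $k\ge1$ and $E(k)<\infty$. Privacy gives $\sum_zD_k\le Ne^{-k}/2$ for every $x$. For $a\notin T$, pairing $S$ with $S\cup\{a\}$ gives

$$A_T\le\big(1+e^{E(k)}\big)A_{T\cup\{a\}}+D_k. \tag{6}$$

The error term in (6) is the same for all $T$ and $a$.

Put

$$k_0=\kappa=\ln(N/\eta),\qquad k_{j+1}=k_j+6E(k_j),\qquad\chi(j)=\frac{k_j-\kappa}2.$$

Since $\kappa\le2\ln(n/\eta)$, the curve equals 1 on $[0,3\kappa/2]$. Thus $\chi(1)=3$ and $\chi(j)\ge3j$. Proposition 6(iii) gives $\chi(j)\le\varphi_E(18j)$.

Call $(x,z)$ *good* if $D_{k_j}\le\frac12e^{-\chi(j)}A_\emptyset$ for every $j\ge0$ with $E(k_j)<\infty$. For each $x$, the answers that are not good have $A_\emptyset$-mass at most

$$\sum_jNe^{\chi(j)-k_j}=\eta\sum_je^{-\chi(j)}\le2\eta,$$

where the sums range over those same $j$.

We claim that a good pair satisfies

$$A_T\ge e^{-\chi(|T|)}A_\emptyset\quad\text{for every }T\subseteq[N]. \tag{7}$$

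This is clear for $T=\emptyset$. Suppose it holds for a set $T$ of size $j$, and let $a\notin T$. If $E(k_j)=\infty$, then $\chi(j+1)=\infty$ and there is nothing to prove. Otherwise (6) gives

$$A_{T\cup\{a\}}\ge\frac{e^{-\chi(j)}A_\emptyset}{2\big(1+e^{E(k_j)}\big)}\ge e^{-\chi(j)-3E(k_j)}A_\emptyset=e^{-\chi(j+1)}A_\emptyset,$$

where we used $E(k_j)\ge1$. This proves (7).

Let $M'(x,z)=A_\emptyset(x,z)$ on good pairs, and assign the remaining probability to $\bot$. Fix a nonempty $T$. The quantity $A_T$ does not depend on the records in $T$, and $\sum_zA_T=2^{-|T|}\le1/2$. By (7), counting at most 1 for the column $\bot$,

$$\sum_z(M')^T(x,z)\le\tfrac12e^{\chi(|T|)}+1\le e^{\chi(|T|)}.$$

So $M'$ is $(E,18)$-bounded under every $P$.

Finally, by Hoeffding's inequality, a uniformly random $S$ has fewer than $n$ elements with probability at most $e^{-N/8}\le\eta$. For every other $S$, the input of $M$ has distribution $P^n$. The discarded answers have mass at most $2\eta$, so $M'$ is a $3\eta$-simulation of $M$. ∎

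**Proof of Theorem 11.** Apply Lemma 7, with $\tau=18$, to the mechanism $M'$ of Lemma 10. Complete the rows of $F$ with a refusal, and call the result $M''$. By Lemma 7(ii) and (iii), it $2\eta$-simulates $M'$, and hence it $5\eta$-simulates $M$.

For a group $J$ of size $j\ge1$ we have $\varphi_E(j)\ge1$. Lemma 7(i) then gives, for every $x$,

$$\sum_z(M'')^J(x,z)\le e^{\eta\varphi_E(j)}+1\le e^{\varphi_E(j)}.\qquad∎$$

### A.3 Comparing privacy notions (Section 6)

**Proof of Theorem 14.** First, $\tau E'(1)\ge1$. Otherwise we would have $\varphi_{E'}(\tau)=\tau E'(1)<1=\varphi_E(1)$.

The mechanism $M'$ of Lemma 10 has at most $n/\eta$ records. It leaks at most 3 about each individual, and at most $\varphi_E(18j)\le\varphi_{E'}(18\tau j)$ about each group of size $j$. It is therefore $(E',18\tau)$-bounded under every $P$. Theorem 9 applies, and the two simulation errors add up to $7\eta$. ∎

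**Proof of Theorem 15.** Take $\eta=1/100$, let $C\ge1$ be the constant of Theorem 9, and set $c=1/(12000C)$. By hypothesis there is an integer $1\le j\le cn$ with $\varphi_{E'}(\tau j)<\varphi_E(j)$. Put

$$n_0=\lfloor n/C\rfloor,\qquad p=\frac{100j}{n_0},\qquad m=\big\lfloor2e^{\varphi_{E'}(\tau j)}\big\rfloor+1.$$

Then $n_0\ge n/(2C)$ and $p\le1$.

Let $\mathcal V=\{0,1,\dots,m\}$. For $\theta\in[m]$, a record drawn from $P_\theta$ equals $\theta$ with probability $p$, and equals 0 otherwise. The only valid answer for $P_\theta$ is $\theta$.

(i) Consider the following mechanism $M$ on $n_0$ records. It outputs $\theta$ if $\theta$ is the only nonzero value in the database and occurs more than $2j$ times. Otherwise it outputs 0. By Chebyshev's inequality, it fails with probability at most $100/98^2<0.02$.

If $1\le|J|\le2j$, the records outside $J$ leave at most two possible answers. The leakage is then at most $\ln2\le\varphi_E(|J|)$. If $|J|>2j$, the leakage is at most

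$$\ln(m+1)\le\varphi_E(j)+2\le\varphi_E(|J|).$$

So $M$ is $(E,1)$-bounded. Theorem 9 gives an $E$-private mechanism on at most $n$ records with failure at most $0.06$.

(ii) Let $K$ be an $E'$-private mechanism on $N$ records with failure $1/5$, and put $D=\lfloor10pN\rfloor$. Under $P_\theta$, the database has more than $D$ nonzero records with probability at most $1/10$. So, for each $\theta$, some database $x$ within distance $D$ of the all-zero database has $K(x,\theta)\ge1/2$.

Let

$$k_0=\ln(4/\epsilon),\qquad k_{i+1}=k_i+2E'(k_i),\qquad q_i=\frac{2e^{-k_i}}\epsilon.$$

Then $q_0=1/2$. Suppose an answer has probability at least $q_i$ on some database, and $E'(k_i)<\infty$. On any adjacent database its probability is at least

$$e^{-E'(k_i)}\big(q_i-e^{-k_i}\big)=e^{-E'(k_i)}(1-\epsilon/2)\,q_i\ge q_{i+1}.$$

If $E'(k_i)=\infty$, then $q_{i+1}=0$ and the same conclusion is trivial.

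By Proposition 6(iii), every $\theta$ therefore has probability at least $q_D\ge\frac12e^{-\varphi_{E'}(6D)}$ on the all-zero database. Summing over $\theta$ gives $m\le2e^{\varphi_{E'}(6D)}$. By the choice of $m$, this forces $6D>\tau j$. Hence

$$N>\frac{\tau j}{60p}=\frac{\tau n_0}{6000}\ge c\tau n.\qquad∎$$

**Proof of Corollary 16.** In each case we bound the exchange rate and apply Theorem 14.

(i) Proposition 6(ii) gives a rate of at most $\lceil a/\epsilon\rceil$.

In the remaining cases, $E(k)=\max\{1,\sqrt{k/\ell}\}$ and $\varphi_E(j)\le j+j^2/\ell$.

(ii) Take $\tau=1+\lceil\sqrt{(k+1)/\ell}\,\rceil$. If $\tau j>k+1$, the target profile is infinite at $\tau j$. Otherwise $j/\ell\le\sqrt{(k+1)/\ell}\le\tau-1$, so $\varphi_E(j)\le\tau j$.

(iii) The rate is at most $\lceil1+18n/(\eta\ell)\rceil$.

(iv) Let $r=\sqrt\rho/5$ and $E'=rE$. By Proposition 6(ii), the rate is at most $\lceil1/r\rceil$. It remains to check that $E'$-privacy implies $\rho$-zCDP.

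For adjacent rows $p,q$, put $H_{pq}(\epsilon)=\sum_z(p(z)-e^\epsilon q(z))_+$. For $\epsilon\ge r$, privacy gives $H_{pq}(\epsilon)\le e^{-\ell\epsilon^2/r^2}$. For $0\le\epsilon<r$, it gives $H_{pq}(\epsilon)\le r+e^{-\ell}$. Our assumptions imply $e^{-\ell}\le r$ and $\ell\ge1$. In both cases, therefore,

$$H_{pq}(\epsilon)\le2e\,r\,e^{-\epsilon^2/r^2}.$$

The same bound holds for $H_{qp}$, so $p$ and $q$ have the same support. Taylor's formula for $u\mapsto u^\alpha$ at $u=1$ now gives

$$\begin{aligned}
\sum_zp(z)^\alpha q(z)^{1-\alpha}&=1+\alpha(\alpha-1)\int_0^\infty\Big(e^{(\alpha-1)\epsilon}H_{pq}(\epsilon)+e^{-\alpha\epsilon}H_{qp}(\epsilon)\Big)\,d\epsilon\\
&\le1+20r^2\alpha(\alpha-1)\,e^{(\alpha-1)^2r^2/4}.
\end{aligned}$$

Since $\ln(1+Xe^Y)\le X+Y$ for $X,Y\ge0$, the Rényi divergence of order $\alpha$ is at most $21r^2\alpha\le\rho\alpha$. ∎

**Proof of Proposition 17.** We use the standard bound $\Pr[X\ge D]\le(e\mu/D)^D$ for a binomial variable $X$ with mean $\mu\le D$.

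Let $k=\ln(1/\delta)$ and $m=\lceil\delta^{-4}\rceil$, and let $I$ be a set of $\lceil\delta^{-2}\rceil$ indices. A population is specified by a function $\theta:I\to[m]$. A record is the restriction of $\theta$ to a random set that contains each index independently with probability $\epsilon$. We say that the record *covers* those indices. The valid answers are the pairs $(i,\theta(i))$.

(i) Put $R=\lceil6k/\epsilon\rceil$ and $n=4R$. Let $\mathcal G$ be the set of databases with two properties:

- any two records agree on the indices that both cover;
- any $2R$ records together cover all but a fraction $\delta/2$ of $I$.

A fixed set of $2R$ random records misses each index independently, with probability at most $\delta^{12}$. By the binomial bound and a union bound over the sets, a random database lies outside $\mathcal G$ with probability at most $2^ne^{-1/(2\delta)}$. This tends to 0 with $\delta$, because $n\le28k\delta^{-1/2}$.

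Let $\xi$ be a Laplace variable of scale $1/\epsilon$. Define $w(j)=\Pr[j+\xi\le R/2]$ for $j<R$, and $w(j)=0$ for $j\ge R$. Then $w(0)\ge1-\delta^3$ and $w(R-1)\le\delta/2$.

On input $x$, the mechanism refuses with probability $1-w(d(x,\mathcal G))$. Otherwise it takes a nearest $y\in\mathcal G$ and a uniformly random $i\in I$. It outputs $i$ together with the value that $y$ assigns to $i$, and refuses if no record of $y$ covers $i$. For small $\epsilon$, its failure probability is below $1/10$.

For privacy, let $x,x'$ be adjacent. If one of them is at distance at least $R$ from $\mathcal G$, both lead to a refusal with probability at least $1-\delta/2$.

Otherwise, the decision whether to proceed is $\epsilon$-private. The chosen databases $y,y'$ are within distance $2R$ of each other, so they share at least $2R$ records. They therefore give the same answer for all but a fraction $\delta/2$ of the indices. In both cases the $(\epsilon,\delta)$ inequality holds.

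(ii) Let $D=\lfloor k/(2\epsilon)\rfloor$, and consider an $(\epsilon,\delta^4)$-private mechanism on $N\le D/(e^2\epsilon)$ records. For small $\epsilon$, each index is covered more than $D$ times with probability at most $e^{-D}\le\delta^3$. So, except with probability $2\delta$, every index is covered at most $D$ times.

Fix covered sets with this property, and choose $\theta$ uniformly at random. Resetting $\theta(i)$ to 1 changes at most $D$ records and makes the database independent of the original $\theta(i)$. Applying Definition 1 at most $D$ times, the answer is $(i,\theta(i))$ with probability at most $e^{\epsilon D}(1/m+D\delta^4)$.

Summing over $i$, and using $e^{\epsilon D}\le\delta^{-1/2}$ and $1+D\le2k\delta^{-1/2}$, the success probability is at most

$$2\delta+2\delta^{-2}\cdot\delta^{-1/2}(1+D)\,\delta^4\le2\delta+4k\delta.$$

This is below $4/5$ for small $\epsilon$. Hence any solution needs more than $D/(e^2\epsilon)=\Omega(k/\epsilon^2)$ records. ∎
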